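# Leave-One-Out at Fixed Accuracy and Regularization: Near-Linear Time for the Logistic Loss, Nearly Quadratic for the Hinge under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained on separate cues are often combined, or selected, through their cross-validated outputs. This multiplies the training time by the number of folds, which for leave-one-out is the number $N$ of examples. Outside least squares, the usual shortcuts have an error that cannot be reduced on a given data set.

We consider the objective $\frac12\|w\|^2+C\sum_i\ell(y_i\langle w,\phi(x_i)\rangle)$ with $\|\phi(x_i)\|\le1$. For the logistic loss, and for other Lipschitz losses with $|\ell'''|\le\ell''$, we give a randomized algorithm that computes all $N$ leave-one-out margins within $\varepsilon$ on every data set. We prove that 1) given the kernel matrix, it takes time $N^2\,\mathrm{poly}(C,1/\varepsilon,\log N)$; 2) given explicit features, it takes the input size times $e^{O(C)}\mathrm{poly}(1/\varepsilon,\log N)$; 3) under the randomized Strong Exponential Time Hypothesis (SETH), the second result fails for the hinge loss at $C=1$, and for the logistic loss at $C$ of order $\log N$. In those two cases, nearly quadratic time is needed for small constant $\varepsilon$, even on inputs where one training takes near-linear time.

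## 1. Introduction

A standard way to use several cues is to train one classifier per cue and then learn to combine their outputs [11, 25]. The outputs given to the second layer must come from classifiers that have not seen the corresponding examples, so the first layer is retrained once per fold. Orabona, Jie and Caputo [17] point to this overhead when they argue for one-layer Multi Kernel Learning (MKL). They meet it again when they select kernels by leave-one-out (LOO) error, and for that step they switch to least squares, where a closed form exists. This raises a basic question: for losses with no closed form, is LOO really more expensive than one training?

We show that the answer depends on the loss. For logistic-type losses, at fixed regularization constant $C$ and fixed accuracy, LOO costs one training and a polylogarithmic number of ridge regressions, up to further near-linear work. The guarantee covers every example, and the only assumption on the data is that the features have bounded norm. After preprocessing, the effect of deleting or relabeling any constant number of examples on any margin can be found in polylogarithmic time, without reading the features again. We call the algorithm LOOKUP, Leave-One-Out by sKetched UPdates.

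For the hinge loss we prove the opposite, assuming SETH. On some low-dimensional inputs, nothing is substantially faster than training the Support Vector Machine (SVM) $N$ times. This remains true for infinitely differentiable versions of the hinge.

### 1.1. Cross-Validation without Retraining

One family of methods solves all the LOO problems and shares work among them. Examples are decremental SVM updates [5] and the reuse of one factorization of the kernel matrix [23]. The latter still takes cubic time in total. TreeCV [14] has logarithmic overhead, but its accuracy depends on a stability property of an incremental learner.

A second family replaces retraining by one Newton step or by an infinitesimal jackknife [6, 12, 19, 20, 24]. The error is provably small when single examples have little influence, or under random-design assumptions. RandALO [16] accelerates this approach by randomized diagonal estimation. Gunn [13] sketches the effect of deletions for general training procedures, under a stability assumption.

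In the worst case, the error of a Newton step does not vanish. Take $N/2$ orthonormal vectors, each repeated twice with the same label, and the logistic loss with $C=4$. The step misses every LOO margin by more than $0.02$, whatever $N$ is. To our knowledge, no near-linear-time algorithm with an arbitrarily small worst-case error was known for logistic regression.

Our algorithm uses several known tools:

- generalized self-concordance [1];
- the sketching of an inverse by a few linear solves [18, 22];
- the recovery of large entries by hashing [7, 8].

The new point is that everything a Newton step ignores is described by a vector of bounded $\ell_1$ norm. An *entrywise* sketch of one matrix is then enough to run the nonlinear retraining to convergence. Our lower bounds start from a theorem of Rubinstein [21]. SETH was applied to high-accuracy training in [2], whereas here training is easy and only cross-validation is hard.

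Section 2 defines the problem, Section 3 presents the algorithm, and Section 4 gives the lower bounds. The proofs are in the Appendix.

## 2. Regularized Learning with Changed Examples

### 2.1. Definitions

**Objective.** Let $z_1,\dots,z_n$ be vectors of norm at most 1 in a Hilbert space, and let

$$f(w)=\tfrac12\|w\|^2+\sum_{j=1}^n\ell_j(\langle w,z_j\rangle).\tag{1}$$

We call $\langle w,z_j\rangle$ the *margin* of $j$. In binary classification, $n=N$ and $z_j=y_j\phi(x_j)$.

**Loss Function.** Let $C\ge1$. A loss $\ell$ is *$C$-admissible* if it is nonnegative, convex and three times continuously differentiable, with

$$\ell(0)\le C^2,\qquad|\ell'|\le C,\qquad|\ell'''|\le\ell''.$$

The logistic loss $C\ln(1+e^{-t})$ and the zero loss are examples. In the averaged form of (1) the regularization weight is $1/(Cn)$. Thus even for constant $C$, one example can move a margin by a constant.

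**Input size.** In the *feature model* the $z_j$ are given explicitly, and $\sigma$ denotes $n$ plus their total number of nonzero entries. In the *kernel model* we are given $K_{ij}=\langle z_i,z_j\rangle$, and $\sigma=n^2$. Arithmetic operations, random draws and evaluations of $\ell'$ and $\ell''$ have unit cost. One training takes time $\tilde O(C\sigma)$ [3], where $\tilde O$ hides logarithmic factors.

### 2.2. Leave-One-Out

A *change of size $k$* replaces the losses in a set $S$, with $|S|\le k$, by other $C$-admissible losses $\tilde\ell_j$. We put $\tilde\ell_j=\ell_j$ outside $S$. The task is to find the margins of the minimizer of the changed objective. The LOO margin of $i$ is the new margin of $i$ when $S=\{i\}$ and $\tilde\ell_i=0$.

Test points can be included as terms with zero loss. A joint $M$-class formulation is also covered. Each example contributes one term for every wrong class $y$, with vector $(\phi(x_i,y_i)-\phi(x_i,y))/2$. Deleting an example is then a change of size $M-1$.

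## 3. The LOOKUP Algorithm

The first stage trains once and sketches the curvature at the solution $w$. The second stage handles a change by preconditioned gradient descent, simulated on the sketch. Define

$$s_j=\langle w,z_j\rangle,\quad h_j=\ell_j''(s_j),\quad H=I+\sum_jh_jz_jz_j^\top,\quad G_{ij}=\langle z_i,H^{-1}z_j\rangle,$$

$$r_j(u)=\tilde\ell_j'(s_j+u)-\ell_j'(s_j)-h_ju.$$

Neither $H$ nor $G$ is ever formed. With $L=2kC$, the parameters are

$$\kappa=6L^2,\quad\Lambda=5L^2,\quad\zeta=\frac{\varepsilon}{11L},\quad\tau=\frac{\zeta}{16L},\quad\theta=\frac{\zeta\tau}{60L^2},\quad\alpha=\frac{\tau}{2\Lambda},$$

$$T=\Big\lceil\kappa^2\ln\frac{18L^2}{\varepsilon^2}\Big\rceil,\quad\rho=\frac{200\,TL^2e^{3L+1}}{\zeta^2},\quad A=2T\rho+\ln(100n).$$

The algorithm has a *full* mode and a *sparse* mode.

**Algorithm 1** LOOKUP stage 1 (preprocessing)

1. Find $w$ with $\|\nabla f(w)\|\le\varepsilon/3$, and store all $s_j$ and $h_j$.
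2. Compute short vectors $\psi_j$ with $|\langle\psi_i,\psi_j\rangle-G_{ij}|\le\theta/\Lambda$ for all $i,j$.
3. Set $p_j=1$ in full mode, and $p_j=\min(1,\rho h_j)$ in sparse mode.
4. Draw sets $J_1,\dots,J_T$, putting each $j$ in each set independently with probability $p_j$. Let $J$ be their union.
5. In sparse mode, compute for each $i$ a short list containing every $j\in J$ with $|G_{ij}|\ge\alpha$.

**Algorithm 2** LOOKUP stage 2 (one change)

1. Initialize $c=0\in\mathbb R^n$, stored sparsely. Write $\tilde u_j=\langle\psi_j,\sum_ic_i\psi_i\rangle$ for the current $c$.
2. For $t=1,\dots,T$:
   - The candidates are all indices in full mode. In sparse mode they are the members of the lists of those $i$ with $c_i\ne0$.
   - Set $\hat r_j=r_j(\tilde u_j)$ for $j\in S$.
   - Set $\hat r_j=r_j(\tilde u_j)/p_j$ for candidates $j\in J_t\setminus S$ with $|\tilde u_j|\ge\tau$. All other entries of $\hat r$ are zero.
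   - Update $c\leftarrow(1-1/\kappa)c-\hat r/\kappa$.
3. Return $s_j+\tilde u_j$ for each requested $j$.

We run $O(\log(n/\delta))$ independent copies of both stages and return the medians.

**Theorem 1.** *Suppose that $\|z_j\|\le1$ and that all losses are $C$-admissible. Let $\varepsilon,\delta\in(0,1/2)$ and $L=2kC$. There is a fixed polynomial $\Pi$ in $L$, $1/\varepsilon$ and $\log(n/\delta)$ such that, in either input model:*

*(a) In full mode, stage 1 takes time $\sigma\Pi$. For a change of size $k$, stage 2 returns all $n$ new margins in time $n\Pi$.*

*(b) In sparse mode, stage 1 takes time $e^{O(L)}\sigma\Pi$. For a change of size $k$, stage 2 returns any one new margin in time $e^{O(L)}\Pi$.*

*For each request chosen independently of the algorithm's randomness, the returned margins are all within $\varepsilon$ of the exact ones with probability at least $1-\delta$.*

Applying the theorem to the $N$ deletions, with a union bound, gives the result for LOO.

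**Corollary 1.** *For binary classification with a $C$-admissible loss and features of norm at most 1, all LOO margins can be computed within $\varepsilon$, with probability at least $1-1/N$, in time*

$$\min\{\sigma+N^2,\ e^{O(C)}\sigma\}\cdot\mathrm{poly}(C,1/\varepsilon,\log N).$$

In the kernel model the dependence on $C$ is polynomial, and the same time gives the whole table of effects of each deletion on each margin. Consider a two-layer classifier with $F$ cues and $M$ one-vs-all logistic classifiers per cue. At fixed $C$ and $\varepsilon$, the LOO training set of its second layer costs $\tilde O(FMN^2)$. This is also the bound for training the first layer once.

### 3.1. Retraining on the sketch

Let $v$ be the displacement from $w$, and let $u_j=\langle v,z_j\rangle$. Put

$$B_j(u)=\tilde\ell_j(s_j+u)-\tilde\ell_j(s_j)-\tilde\ell_j'(s_j)u,\qquad g_j=\tilde\ell_j'(s_j)-\ell_j'(s_j).$$

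Up to a constant and the small linear term $\langle\nabla f(w),v\rangle$, the changed objective at $w+v$ is

$$P(v)=\tfrac12\|v\|^2+\sum_jB_j(u_j)+\sum_{j\in S}g_ju_j.\tag{2}$$

Its gradient is $\nabla P(v)=Hv+\sum_jr_j(u_j)z_j$. The first lemma bounds the nonlinear part of this gradient by the objective itself.

**Lemma 1.** *For $j\notin S$ and every real $u$:*

1. $|r_j'(u)|\le|B_j'(u)|$ *and* $|r_j(u)|\le B_j(u)$.
2. $\frac13h_j\min(u^2,|u|)\le B_j(u)\le h_j(e^{|u|}-1-|u|)$.
3. *If $|u|\ge1$, then $B_j''(u)\le4B_j(u)$.*

Many margins may move, and the curvature of each may change exponentially. However, the total curvature of the terms that move far is bounded independently of $n$. Let $\Omega=\{v:P(v)\le1\}$, and write $r$ for the vector with entries $r_j(u_j)$.

**Lemma 2.** *For $v\in\Omega$,*

$$\|v\|\le3L,\quad\sum_jB_j(u_j)\le L^2,\quad\|r\|_1\le3L^2,\quad H/\kappa\preceq\nabla^2P(v)\preceq\kappa H.$$

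The sketch gives each $u_j$ only to additive accuracy. The threshold $\tau$ keeps these $n$ errors from accumulating. Write $\|x\|_G^2=x^\top Gx$.

**Lemma 3.** *Let $v\in\Omega$ and $|\tilde u_j-u_j|\le\theta$ for all $j$. Put $\tilde r_j=r_j(\tilde u_j)$ if $j\in S$ or $|\tilde u_j|\ge\tau$, and $\tilde r_j=0$ otherwise. Then $\|\tilde r-r\|_G\le\zeta/2$ and $\|\tilde r\|_1\le4L^2$.*

### 3.2. Preprocessing through ridge regressions

A product $Gx$ amounts to one weighted ridge regression. Both the sketch and the lists are built from such products.

**Lemma 4.** *For $\beta\in(0,1)$, one can compute vectors $\psi_j$ of dimension $O(\beta^{-2}\log n)$ in time $\sigma\,\mathrm{poly}(C,1/\beta,\log n)$ such that, with probability at least $0.98$, $|\langle\psi_i,\psi_j\rangle-G_{ij}|\le\beta$ for all $i,j$.*

**Lemma 5.** *In sparse mode, lists of length $\tilde O(A/\alpha^2)$ can be computed in time $\tilde O(C\sigma A/\alpha^2)$ such that the following holds with probability at least $0.97$. For every $i$, $\sum_{j\in J}G_{ij}^2\le A$, and the list of $i$ contains every $j\in J$ with $|G_{ij}|\ge\alpha$.*

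### 3.3. Relearning the kernel weights

The method extends to the regularizer of [17] under a condition that can be checked after training. Let $w=(w^1,\dots,w^F)$, and replace $\frac12\|w\|^2$ in (1) by

$$R(w)=\tfrac12\Big(\sum_a\|w^a\|^p\Big)^{2/p},\qquad1<p\le2.$$

Assume that every block of every $z_j$ has norm at most 1. Set $q=p/(p-1)$ and $\nu^2=(q-1)F^{2/q}$. A change now also alters the learned kernel weights.

**Proposition 1.** *There is an absolute constant $c_0$ with the following property. Suppose that the $F$ kernel matrices and the minimizer $w$ are given, and that $\min_a\|w^a\|\ge c_0q^{3/2}\nu^3L^2/\varepsilon$. Then Theorem 1(a) holds for this objective, with $\sigma=Fn^2$ and with $\nu^2L$ in place of $L$.*

## 4. Lower Bounds

In the kernel model the factor $N^2$ is necessary. Take the logistic loss with $C=1$. If $K=I$, all LOO margins are zero. If instead one unknown pair of examples coincides, two margins exceed $0.4$. Accuracy $0.2$ therefore requires a search over $\Omega(N^2)$ entries.

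In the feature model, both the condition on the loss and the restriction on $C$ matter. Call $\ell$ *hinge-type* if it is the hinge $\max(0,1-t)$, or if it is differentiable with a derivative that equals $-1$ on $(-\infty,1/2]$, increases strictly on $[1/2,1]$, and vanishes on $[1,\infty)$. We use SETH in its form for bounded-error randomized algorithms.

**Theorem 2.** *Assume SETH and let $\eta>0$. Consider the objective $\frac12\|w\|^2+C\sum_{j\le N}\ell(\langle w,z_j\rangle)$ with explicit vectors of norm at most 1. In each case below there are constants $\varepsilon,c>0$ such that no randomized algorithm computes all LOO margins within $\varepsilon$ in time $O(N^{2-\eta})$, even in dimension at most $c\log N$:*

*(a) $\ell$ is a fixed hinge-type loss and $C=1$;*

*(b) $\ell(t)=\ln(1+e^{-t})$ and $C\le c\log N$.*

*For the hinge loss with $C=1$, the same bound holds for computing the exact number of LOO errors.*

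In dimension $O(\log N)$ the ellipsoid method trains these classifiers in time $\tilde O(N)$. Hence $N$ separate trainings are optimal there, up to a factor $\tilde O(N^\eta)$.

For the logistic loss, Corollary 1 gives time $\sigma N^{o(1)}$ whenever $C=o(\log N)$ and $\varepsilon$ is constant. Under SETH, the change from almost linear to almost quadratic time thus occurs at $C$ of order $\log N$.

## 5. Conclusions and Discussion

At fixed $C$ and accuracy, the factor $N$ in the cost of LOO can be replaced by a polylogarithmic one for logistic-type losses, on every data set with bounded features. Under SETH this cannot be done for the linear SVM, and smoothing its kink does not help. The obstacle is an example that has no curvature at the trained solution but becomes active after a deletion.

These are complexity results, and the polynomial factors are large. For instance, our sketch has dimension $O(L^{14}\varepsilon^{-4}\log n)$, and we make no claim about practical speed.

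Two questions remain open. Theorem 2 does not exclude time $\tilde O(N^2)$ for the hinge loss in the kernel model. We also do not know whether the condition on the block norms in Proposition 1 can be removed.

## A. Appendix

### A.1. Preliminary facts

For an admissible loss, Gronwall's inequality gives

$$e^{-|u|}\ell''(s)\le\ell''(s+u)\le e^{|u|}\ell''(s).\tag{3}$$

Integrating the left inequality over $u\in\mathbb R$ gives $2\ell''(s)\le2C$, so $\ell''\le C$.

Let $Z$ have rows $z_j$, and let $D=\mathrm{diag}(h_j)$. Then $K=ZZ^\top$, $H=I+Z^\top DZ$ and $G=ZH^{-1}Z^\top$. It follows that

$$(I-GD)K=G,\qquad GDG\preceq G,\qquad DGD\preceq D,\qquad G_{ii}\le1.\tag{4}$$

In particular, $\|x\|_G\le\|x\|_1$ and $\sum_jh_jG_{ij}^2\le1$.

We use the following result of [3, Theorem 5], rescaled to the form (1). Suppose the losses are nonnegative and convex, have second derivative at most $C$, and have value at most $b\ge1$ at zero. Then stochastic dual coordinate ascent reaches expected suboptimality $\beta$ in $O(Cn\log(Cnb/\beta))$ steps. Each step treats one uniformly random example, and the fixed step length used in their proof needs only $\ell_j'$. The expected time is therefore $\tilde O(C\sigma)$ in both models. Since $f$ is $(1+Cn)$-smooth, this implements line 1 of Algorithm 1.

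The same solver computes $Gx$. The minimizer of

$$\tfrac12\|v\|^2+\tfrac12\sum_jh_j\big(\langle v,z_j\rangle+(Kx)_j\big)^2$$

has margin vector $-GDKx=Gx-Kx$. By strong convexity and Markov's inequality, inverse-polynomial error and failure probability cost only logarithmic factors. We abort any copy that exceeds its time bound by a large constant factor.

### A.2. Proof of Theorem 1

Condition on the success of lines 1 and 2 of Algorithm 1. We first analyze an ideal run, in which every index is a candidate.

Associate with $c$ the displacement $v=H^{-1}Z^\top c$, so that $u=Gc$. If $\|c\|_1\le\Lambda$, then $|\tilde u_j-u_j|\le\theta$ for all $j$. The update of $c$ is

$$v\leftarrow v-\kappa^{-1}H^{-1}(\nabla P(v)+e),\qquad e=Z^\top(\hat r-r),$$

and $\|e\|_{H^{-1}}=\|\hat r-r\|_G$. We maintain the invariants $P(v)\le1/2$ and $\|c\|_1\le\Lambda$, which hold at the start.

**Gradient error.** In full mode $\hat r=\tilde r$, and Lemma 3 applies directly.

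In sparse mode, $J_t$ is independent of the current iterate, and $\hat r$ has mean $\tilde r$. (If $j\notin S$ and $h_j=0$, then $r_j$ vanishes identically.) Lemmas 1 and 2 give $|\tilde r_j|\le h_je^{3L+1}$ for $j\notin S$. Thus both $\mathbb E\|\hat r-\tilde r\|_G^2$ and $\mathrm{Var}\,\|\hat r\|_1$ are at most

$$\sum_{j\notin S,\ 0<p_j<1}\frac{\tilde r_j^2}{\rho h_j}\le\frac{4L^2e^{3L+1}}{\rho}=\frac{\zeta^2}{50T}.$$

By Chebyshev's inequality and Lemma 3, with probability at least $1-1/(10T)$,

$$\|\hat r-r\|_G\le\zeta,\qquad\|\hat r\|_1\le\Lambda.\tag{5}$$

The second bound preserves $\|c\|_1\le\Lambda$.

**Descent.** Assume (5). Let $v^*$ minimize $P$, and put $P^*=P(v^*)$, so that $-L^2/2\le P^*\le0$. For $0\le\lambda\le1/\kappa$, put $v_\lambda=v-\lambda H^{-1}(\nabla P(v)+e)$. As long as the segment from $v$ to $v_\lambda$ lies in $\Omega$, the upper Hessian bound of Lemma 2 gives

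$$P(v_\lambda)\le P(v)-\tfrac\lambda2\|\nabla P(v)\|_{H^{-1}}^2+\tfrac\lambda2\zeta^2.$$

The lower Hessian bound on the convex set $\Omega$ gives $\|\nabla P(v)\|_{H^{-1}}^2\ge\frac2\kappa(P(v)-P^*)$. Hence

$$P(v_\lambda)\le\Big(1-\frac\lambda\kappa\Big)P(v)+\frac\lambda\kappa\Big(P^*+\frac{\kappa\zeta^2}2\Big)\le\frac12.$$

By continuity the segment never leaves $\Omega$. So this inequality holds at $\lambda=1/\kappa$, and the first invariant is preserved.

After $T$ steps, since $P$ is 1-strongly convex,

$$\|v-v^*\|^2\le2(P(v)-P^*)\le L^2e^{-T/\kappa^2}+\kappa\zeta^2\le\varepsilon^2/9.$$

Restoring the linear term omitted in (2) moves the minimizer by at most $\|\nabla f(w)\|\le\varepsilon/3$. Every returned margin therefore has error at most $2\varepsilon/3+\theta\le\varepsilon$.

**Time.** In full mode an iteration takes time proportional to $n$ times the sketch dimension. Together with Lemma 4, this gives the bounds in (a).

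In sparse mode, assume the event of Lemma 5. If $j\in J_t$ and $|\tilde u_j|\ge\tau$, then $|u_j|\ge\tau/2$. Since $\|c\|_1\le\Lambda$, some $i$ with $c_i\ne0$ has $|G_{ij}|\ge\alpha$. So $j$ is a candidate, and the actual run coincides with the ideal one.

Moreover, $\sum_{j\in J}u_j^2\le\Lambda^2A$ by the triangle inequality. At most $A/\alpha^2$ indices of $J$ therefore pass the threshold in one iteration, and $c$ always has at most $k+TA/\alpha^2$ nonzero entries. Together with Lemmas 4 and 5, this gives the bounds in (b).

One copy succeeds with probability at least $2/3$, and taking medians reduces the failure probability to $\delta$. ∎

### A.3. Proofs of Lemmas 1–3

*Proof of Lemma 1.* We drop the index $j$. Since $B(0)=B'(0)=0$ and $|B'''|\le B''$,

$$|r'(u)|=|B''(u)-h|\le\Big|\int_0^uB''\Big|=|B'(u)|.$$

Integrating once more gives $|r(u)|\le B(u)$.

Integrating (3) twice gives

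$$h(e^{-|u|}-1+|u|)\le B(u)\le h(e^{|u|}-1-|u|).$$

The left factor $e^{-|u|}-1+|u|$ is at least $u^2/3$ for $|u|\le1$. By convexity it is at least $|u|/3$ for $|u|\ge1$.

Finally, for $|u|\ge1$, Taylor's formula and (3) give

$$B(u)\ge B''(u)\int_0^1xe^{-x}\,dx\ge B''(u)/4.\qquad∎$$

*Proof of Lemma 2.* We have $\sum_{j\in S}|g_j|\le L$ and $L\ge2$. On $\Omega$,

$$\tfrac12\|v\|^2+\sum_jB_j(u_j)\le1+L\|v\|.$$

This gives $\|v\|\le3L$ and $\sum_jB_j(u_j)\le1+L^2/2\le L^2$.

By Lemma 1, the indices outside $S$ contribute at most $L^2$ to $\|r\|_1$. Those in $S$ contribute at most $k(2C+3LC)\le2L^2$.

Let $E=S\cup\{j:|u_j|>1\}$. Outside $E$, the numbers $B_j''(u_j)$ and $h_j$ are within a factor $e$ of each other, by (3). On $E$, Lemma 1 gives

$$\sum_{j\in E}h_j\le kC+3L^2\le4L^2,\qquad\sum_{j\in E}B_j''(u_j)\le kC+4L^2\le5L^2.$$

Thus $H\preceq e\nabla^2P+4L^2I$ and $\nabla^2P\preceq eH+5L^2I$. Both $H$ and $\nabla^2P$ dominate $I$, and $e\le L^2$, so the Hessian bounds follow. ∎

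*Proof of Lemma 3.* A discarded index has $|u_j|\le2\tau\le1$. By Lemma 1, $r_j(u_j)=h_jy_j$ with $|y_j|\le u_j^2\le2\tau|u_j|$. By (4) and Lemmas 1 and 2, the discarded part of $r$ has squared $G$-norm at most

$$\sum_{\text{discarded}}h_jy_j^2\le4\tau^2\cdot3L^2\le(\zeta/4)^2.$$

For a kept index $j\notin S$, every $x$ between $u_j$ and $\tilde u_j$ satisfies $|x|\ge\tau/2$. For such $x$, Lemma 1 gives

$$|r_j'(x)|\le|B_j'(x)|\le B_j(x)+h_j|x|\le7B_j(x)/\tau.$$

Gronwall's inequality then gives $B_j(x)\le e^{7\theta/\tau}B_j(u_j)\le2B_j(u_j)$. Hence $|\tilde r_j-r_j(u_j)|\le14\theta B_j(u_j)/\tau$.

For $j\in S$ we use $|r_j'|\le C$. The total $\ell_1$ error on the kept indices is at most $15\theta L^2/\tau=\zeta/4$. Both claims follow. ∎

### A.4. Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Let $y\sim\mathcal N(0,K+\mu I)$ and $\xi\sim\mathcal N(0,I)$ be independent, and set

$$x=y-G(Dy+D^{1/2}\xi).$$

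By (4), the covariance of $x$ is

$$(I-GD)(K+\mu I)(I-DG)+GDG=G+\mu(I-GD)(I-DG).$$

The last term is positive semidefinite, with diagonal at most $\mu(1+C)$. For $\mu\le\beta/(6C)$ its entries are therefore at most $\beta/3$ in absolute value.

As in [9], draw $m=O(\beta^{-2}\log n)$ independent copies of $x$, and let $\psi_j$ list their $j$th coordinates divided by $\sqrt m$. By Bernstein's inequality for products of Gaussians, with probability $0.99$ all empirical covariances are within $\beta/3$ of their means. The remaining $\beta/3$ absorbs inverse-polynomial errors in $y$ and in the products with $G$.

It remains to sample $y$. In the feature model, take $\mu=0$ and multiply a standard Gaussian vector by $Z$.

In the kernel model, take $\mu=\beta/(6C)$. Let $V$ be the span of the vectors $\bar z_j=(z_j,\sqrt\mu\,e_j)$, whose Gram matrix is $K+\mu I$. Start from $a=0\in V$. Repeatedly choose a uniform $j$, and replace the component of $a$ along $\bar z_j/\|\bar z_j\|$ by a fresh standard Gaussian. This step preserves the standard Gaussian law on $V$.

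Couple the chain with a stationary copy that uses the same random choices. Their difference $d$ is projected orthogonally to $\bar z_j$ at each step. We have $\sum_j\langle d,\bar z_j\rangle^2\ge\mu\|d\|^2$ and $\|\bar z_j\|^2\le2$. So, as in [4], $\mathbb E\|d\|^2$ contracts by a factor $1-\mu/(2n)$ per step, starting from $n$. Thus $\tilde O(n/\mu)$ steps give inverse-polynomial error. We store only the values $y_j=\langle a,\bar z_j\rangle$, and updating them costs $O(n)$ per step. ∎

*Proof of Lemma 5.* The sum $X_i=\sum_{j\in J}G_{ij}^2$ has independent terms in $[0,1]$. By (4), its mean is at most $T\rho$. Hence $\mathbb Ee^{X_i}\le e^{2T\rho}$, and with probability $0.99$ we have $X_i\le A$ for all $i$.

Write the indices with $b=\lceil\log_2(n+1)\rceil$ bits. Assign each $j\in J$ an independent random sign $\xi_j$ and a uniform bucket among $Q=\lceil18bA/\alpha^2\rceil$. For each bucket and each bit position, compute $Gx$ to entrywise accuracy $\alpha/6$. Here $x_j=\xi_j$ if $j$ lies in that bucket and has that bit set, and $x_j=0$ otherwise.

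For each row $i$ and each bucket, form the index whose bits record whether the computed values $|(Gx)_i|$ exceed $\alpha/2$. If this index lies in $J$, add it to the list of $i$.

Suppose that $j\in J$ and $|G_{ij}|\ge\alpha$. In each of the $b$ sums for the bucket of $j$, the other indices contribute a term with second moment at most $A/Q$. With probability at least $1-9bA/(Q\alpha^2)\ge1/2$, all these terms are smaller than $\alpha/3$ in absolute value. In that case $j$ is decoded correctly.

After $\lceil\log_2(100n^2)\rceil$ independent repetitions, all such pairs are found with probability $0.99$. We allow a further probability $0.01$ for failures of the solver. The number of products with $G$ and the list lengths are both $\tilde O(A/\alpha^2)$. ∎

### A.5. Proof of Proposition 1

Put $x_a=\|w^a\|/\sqrt{2R(w)}$ and $e^a=w^a/\|w^a\|$. The Hessian $W=\nabla^2R(w)$ is given by

$$\|v\|_W^2=\sum_ax_a^{p-2}\big(\|v^a\|^2+(p-2)\langle e^a,v^a\rangle^2\big)+(2-p)\Big(\sum_ax_a^{p-1}\langle e^a,v^a\rangle\Big)^2.\tag{6}$$

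Let $U(v)=\sum_ax_a^{p-2}\|v^a\|^2$. Then $\|v\|_W^2\ge(p-1)U(v)$ and $U(v)\ge\max_a\|v^a\|^2$. Since $\sum_ax_a^p=1$, Hölder's inequality gives

$$\|z_j\|_{W^{-1}}^2\le(q-1)\sum_ax_a^{2-p}\le\nu^2.$$

Replace $R$ by its second-order expansion at $w$, and multiply the objective by $\nu^2$. The result has the form (2), with vectors $W^{-1/2}z_j/\nu$ and $\nu^2C$-admissible losses. The operator $W^{-1}$ is the Hessian of the conjugate of $R$ at $\nabla R(w)=-\sum_j\ell_j'(s_j)z_j$. It is therefore given by (6) at that point, with $q$ in place of $p$. So the new kernel matrix can be formed in time $O(Fn^2)$, and we run LOOKUP on it with accuracy $\varepsilon/2$.

It remains to bound the error of the expansion. The minimizer $v^\circ$ of the expanded problem has $\|v^\circ\|_W\le\nu L$. On the ball $\|v\|_W\le2\nu L$, each block of $w$ changes by a relative amount at most

$$\chi=2\sqrt q\,\nu L/\min_a\|w^a\|.$$

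Each $x_a$ then changes by a factor $1+O(\chi)$, and each $e^a$ moves by $O(\chi)$. By Cauchy–Schwarz, $\sum_ax_a^{p-1}\|v^a\|\le U(v)^{1/2}$, so the form (6) changes by $O(\chi)U$. The Hessian of $R$ thus stays within a factor $1\pm O(q\chi)$ of $W$ on the ball.

For large $c_0$, the true objective is therefore $\frac12$-strongly convex in the $W$-norm on the ball. Its gradient at $v^\circ$ has dual norm $O(q\chi\nu L)$, so its minimizer lies within $W$-distance $O(q\chi\nu L)$ of $v^\circ$. The margins differ by $O(q\chi\nu^2L)$, which is at most $\varepsilon/2$. ∎

### A.6. Proof of Theorem 2

**A gap problem.** Rubinstein [21] proves the following under SETH [10]. For every $\eta>0$ there is $\eta'>0$ such that the least Hamming distance between two sets of $n$ binary vectors, of dimension $O(\log n)$, cannot be approximated within a factor $1+\eta'$ in time $O(n^{2-\eta/2})$. Distance zero is detected by sorting. By trying all radii $r\ge1$, it is therefore hard to distinguish least distance at most $r$ from least distance above $(1+\eta')r$.

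Following [15], take a random $\pm1$ parity that includes each coordinate with probability $1/(4r)$. Two vectors at distance $d$ have correlation $(1-1/(2r))^d$. Put

$$\lambda=(1-1/(2r))^r\in[1/2,e^{-1/2}],\qquad\gamma=(1-e^{-\eta'/2})/8,\qquad t=\lambda-2\gamma.$$

Then $\lambda-\lambda^{1+\eta'}\ge4\gamma$ and $2\gamma\le t\le1$. With high probability, $O(\gamma^{-2}\log n)$ parities preserve all correlations within $\gamma$. We obtain unit vectors $a_1,\dots,a_n$ and $b_1,\dots,b_n$, and must distinguish

- NO: $|\langle a_i,b_j\rangle|\le t-\gamma$ for all $i,j$;
- YES: $\langle a_i,b_j\rangle\ge t+\gamma$ for some $i,j$.

**The training set.** Choose the parameters below, where $\Delta_0=\beta_0\gamma^2/8$.

| Loss | $C$ | $\beta_0$ | $m_1$ | $m_2$ |
|---|---|---|---|---|
| hinge-type | $1$ | $-\ell'(1-\gamma/16)$ | $1/4-\Delta_0/8$ | $1$ |
| logistic | $48\gamma^{-1}\ln n$ | $1/2$ | $-C$ | $3\ln n$ |

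The convex function $\Phi(s)=2\ell(s)+\ell(-s)$ has a unique minimizer $t_0\in(0,1]$. Let $n'=n\lceil\ln n\rceil^2$. The vectors $z$ have one extra coordinate, and are of three kinds:

- *anchors:* $2n'$ copies of $(t_0/(2C),0)$ and $n'$ copies of its negative;
- *queries:* $(m_1/(2C),\pm a_i/2)$ for every $i$;
- *probes:* $((m_2+Ct/4)/(2C),\,b_j/2)$ for every $j$.

All have norm at most 1, and $N=O(n\log^2n)$. Below, $n$ is large.

Write a LOO minimizer as $(2C\omega,Cx/2)$. The margins of the queries and of the probes are

$$\omega m_1\pm\tfrac C4\langle x,a_i\rangle,\qquad\omega\big(m_2+\tfrac{Ct}4\big)+\tfrac C4\langle x,b_j\rangle.$$

Optimality in the first coordinate reads

$$0\in2C\omega+\tfrac12n't_0\,\partial\Phi(t_0\omega)+O(Cn).$$

For $\omega\ne1$, every subgradient here has the sign of $\omega-1$. The one that appears must then have size $O(Cn/n')=o(1)$. Hence $\omega=1+o(1)$, and for the hinge loss $\omega=1$ exactly.

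Call the number $-\ell'\in[0,1]$, evaluated at the margin of an example, its *weight*. At a kink we use the subgradient from the optimality condition. The weights $\beta_j$ of the probes satisfy

$$\langle x,b_j\rangle\ge-t+\gamma\ \Rightarrow\ \beta_j\le n^{-3},\qquad\langle x,b_j\rangle\le-t-\gamma/2\ \Rightarrow\ \beta_j\ge\beta_0.\tag{7}$$

Indeed, the margin exceeds $m_2$ in the first case, and is at most $m_2-C\gamma/16$ in the second.

**Deleting a query.** Delete the query whose vector part is $a/2$, where $a=\pm a_i$. Optimality says that $x$ is the weighted sum of the remaining vectors $\pm a_l$ and $b_j$.

Take the inner product of this identity with $x$. Each complete pair of queries contributes a nonpositive amount, because weights decrease with the margin. The unpaired query contributes at most $\|x\|$. By (7), the probes contribute at most $n^{-2}\|x\|$. So $\|x\|\le1+n^{-2}$.

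All query margins are consequently at most $1/2$ for a hinge-type loss, and at most $-C/2$ for the logistic loss. Their weights are at least $1-n^{-3}$, and

$$x=-a+\sum_j\beta_jb_j+O(n^{-2}).\tag{8}$$

Put $\Delta=1+\langle x,a\rangle$. The LOO margin of the deleted query is

$$m_1-C/4+C\Delta/4+o(C).\tag{9}$$

In the NO case, fix $\omega$ and consider the point $x=-a$. By (7), it satisfies the optimality condition for $x$ up to $O(n^{-2})$. Strong convexity gives $\Delta=o(1)$ for every deleted query.

In the YES case, take $a=a_i$ with $\langle a,b_{j^*}\rangle\ge t+\gamma$. By (8),

$$\|x+a\|^2=\Delta+\sum_j\beta_j\langle x,b_j\rangle+o(1).$$

By (7), the positive terms of the sum total $o(1)$. Suppose that $\Delta\le\gamma^2/8$. Then $\|x+a\|\le\gamma/2$, so $\langle x,b_{j^*}\rangle\le-t-\gamma/2$ and $\beta_{j^*}\ge\beta_0$. Since the left side is nonnegative, $\Delta\ge\beta_0t-o(1)$. Whether or not the supposition holds, we conclude that $\Delta\ge\Delta_0$.

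By (9), LOO margins with error $\varepsilon=\Delta_0/16$ distinguish YES from NO. An $O(N^{2-\eta})$ algorithm would therefore contradict Rubinstein's theorem.

**The number of errors.** For the hinge loss, deleting an anchor or a probe leaves $\omega=1$ and $x=0$. Among these examples, exactly the $n'$ negative anchors are LOO errors. By (9), the LOO margin of a query is $\Delta/4-\Delta_0/8+o(1)$. The number of LOO errors is thus $n'+2n$ in the NO case, and is smaller in the YES case. ∎
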